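# ERROR ASYMPTOTICS OF ORDER 7/6 ON UNIFORM MESHES FOR AN ELLIPTIC OPTIMAL CONTROL PROBLEM WITH A STATE CONSTRAINT ACTIVE ALONG CURVED LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic distributed optimal control problem on a square with a pointwise upper bound on the state. It is discretized on uniform meshes by a quadratic $C^0$ interior penalty method or by the standard $\mathbb P_1$ method, with the bound imposed at the vertices. Suppose that the Lagrange multiplier consists of a continuous density on finitely many smooth curves of nonzero curvature and a square integrable density on regions bounded by them. Endpoints are allowed under a growth condition and a Diophantine condition. We prove that $h^{-7/6}$ times the $L_2$ error of the control converges, and we compute the limit from an explicit series over the points where the curves have a rational normal. The limit is positive if the state leaves the bound quadratically along an arc where the density is positive, so the exact order is then $7/6$. If the state and the bound are $C^{2,1}$ near the active set, we also prove the order $3/2$ in two cases: when the active set is the closure of its interior, and, for any active set, when the quadratic method is constrained along the edges.

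**Key words.** Elliptic distributed optimal control problem, Pointwise state constraints, Fourth order variational inequality, $C^0$ interior penalty method, Superconvergence, Lattice points near curves

**AMS(MOS) subject classifications.** 65K15, 65N30, 49M25, 11P21.

## 1. Introduction

Let $\Omega=(0,1)^2$, $y_d\in L_2(\Omega)$, $\beta>0$ and $\gamma\ge0$, and let $\psi\in C^2(\Omega)\cap C(\bar\Omega)$ be positive on $\partial\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. The model problem [12] is to minimize

$$\frac\gamma2\|y-y_d\|^2+\frac\beta2\|u\|^2\quad\text{subject to}\quad y\in H^1_0(\Omega),\quad-\Delta y=u,\quad y\le\psi. \tag{1.1}$$

Put $V=H^2(\Omega)\cap H_0^1(\Omega)$, $f=\gamma y_d$ and $\mathcal A(v,z)=\beta(\Delta v,\Delta z)+\gamma(v,z)$. Elimination of $u$ gives the fourth order obstacle problem

$$\bar y=\operatorname*{argmin}_{y\in V,\ y\le\psi}\Big[\frac12\mathcal A(y,y)-(f,y)\Big],\qquad \bar u=-\Delta\bar y. \tag{1.2}$$

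We allow any $f\in L_2(\Omega)$, so that loaded simply supported plates are included.

It is known that $\bar y\in H^3(\Omega)\cap C^2(\Omega)$ (cf. [10, 16] and [8, Sect. 1, Appendix A]). Let $w=\psi-\bar y\ge0$. The active set $\mathcal C=\{w=0\}$ is a compact subset of $\Omega$. There is a finite measure $\mu\ge0$ supported in $\mathcal C$ such that (cf. [4])

$$\mathcal A(\bar y,v)=(f,v)-\int v\,d\mu\qquad\forall\,v\in V. \tag{1.3}$$

Finite element methods for (1.1) usually impose the bound at the vertices of the mesh. For $\mathbb P_1$ elements, the error of the control was shown to be $O(h^{1-\epsilon})$ in [15, 21], and $O(h)$ up to logarithms in [5, 13]. Brenner, Sung and Zhang [8] solved (1.2) by a quadratic $C^0$ interior penalty method and recovered the control by a discrete Laplacian. On a square they proved the order 1 for the control, but observed an order close to $3/2$ on uniform meshes. The analysis and the post-processing were developed further in [6, 9]. Higher orders for the state were obtained in special situations in [22], and superconvergence of $C^0$ interior penalty methods without constraints was proved in [11]. To our knowledge, the published estimates for the control do not go beyond first order.

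The goal of this paper is to find the true order on uniform meshes. It depends on the way in which the state touches the bound. For fourth order problems, contact along a curve is as natural as contact on a region. Indeed, if $\psi$ is smooth and $\beta\Delta^2\psi+\gamma\psi>f$, then (1.3) shows that $\mathcal C$ has no interior. Contact curves appear in the theory [10] and in plate computations (see, for example, [17]). The following assumptions cover both kinds of contact; compare the structure of $\mu$ described in [3].

**(A1)** $\Lambda\subset\mathcal C$ is a finite union of disjoint compact simple $C^4$ curves, closed or with endpoints, whose unsigned curvature $\kappa$ is everywhere positive. We denote by $t$ and $n$ continuous unit tangent and normal fields, and by $Z$ the set of endpoints.

**(A2)** $\mu=m\,ds|_\Lambda+\rho\,dx$. The density $m$ is continuous on $\Lambda\setminus Z$ and bounded by a multiple of $\bar m=\max\{1,\operatorname{dist}(\cdot,Z)^{-1/2}\}$, where $\bar m=1$ if $Z=\emptyset$. The density $\rho\in L_2(\Omega)$ vanishes outside an open, possibly empty, set $O\subset\mathcal C$ with $\partial O\subset\Lambda$.

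**(A3)** $\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-5/3}|k\cdot t(z)|^{-2/3}<\infty$ for every $z\in Z$.

The growth allowed in (A2) is that of a contact line ending in a $C^{2,1/2}$ singularity (cf. [1]). Condition (A3) is void for closed curves. It holds for almost every direction $t(z)$, as one sees by integrating the series over all directions.

Since $\nabla w=0$ on $\Lambda$, we have $D^2w=b\,n\otimes n$ there, where $b=\Delta\psi+\bar u\ge0$. Define

$$S=\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac1{|k|^{7/3}}\sum_{x\in\Lambda:\ n(x)=k/|k|}\frac{(m(x)/\beta)^{4/3}\,b(x)^{2/3}}{\kappa(x)}. \tag{1.4}$$

Our main result (Theorem 5.1) is that, on uniform meshes and under (A1)–(A3),

$$\lim_{h\to0}h^{-7/3}\|\bar u-\bar u_h\|^2=\frac{\Gamma(1/3)}{12\,\pi^{7/3}}\,S, \tag{1.5}$$

and that $0<S<\infty$ unless $mb\equiv0$. The limit is the same for the method of [8], for the $\mathbb P_1$ method, and for the problem in which only the constraint is discretized. Solving the state equation exactly therefore does not remove the order $7/6$.

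The order $3/2$ is obtained in Theorem 5.2 when $\bar y$ and $\psi$ are $C^{2,1}$ near $\mathcal C$ and $\mathcal C$ is the closure of its interior. Under the same smoothness assumption it holds for every active set if the quadratic method is constrained along the edges.

The exponent can be understood as follows. Near a point of $\Lambda$ with a rational normal, the vertices form dense rows parallel to the tangent. At distance $\xi$ from that point, the rows cross $\Lambda$ at intervals of size $h/\xi$. The discrete multiplier can follow the rows, at an energy cost of $h^2$ per unit length. It can also concentrate at the crossings, at a cost of $(h/\xi)^3$. The costs balance at $\xi\approx h^{1/3}$, for a total of $h^{7/3}$. The transition is governed by a periodic obstacle problem that we solve in closed form.

Sums over rational normals are classical in lattice point counting [18]. The intersection of a lattice with a surface also enters the homogenization of second order thin obstacle problems in perforated domains [19, 20]. There equidistribution yields an averaged limit, whereas (1.5) comes entirely from shrinking neighborhoods of the points with rational normals.

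Section 2 presents the two methods, and Sect. 3 reduces their errors to the energy gap of the intermediate obstacle problem of [7, 8]. Section 4 contains the estimates for vertices near $\Lambda$. The convergence analysis is in Sect. 5, followed by examples in Sect. 6 and remarks in Sect. 7. A supercloseness estimate is proved in Appendix A, and the periodic problem is solved in Appendix B.

We assume throughout that $h$ is sufficiently small. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $h$. The norm $\|v\|_{\mathcal A}=\mathcal A(v,v)^{1/2}$ is equivalent to the $H^2$ norm on $V$, and $\|\cdot\|_*$ is its dual norm.

## 2. Two Finite Element Methods

### 2.1. The Discrete Problems

Let $1/h$ be an integer. The triangulation $\mathcal T_h$ consists of the closed triangles obtained by cutting the squares of side $h$ along parallel diagonals. Its set of interior vertices is $\mathcal V_h=h\mathbb Z^2\cap\Omega$, and $\mathcal E_h^i$ is its set of interior edges.

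Let $V_h\subset H_0^1(\Omega)$ be the $\mathbb P_2$ or $\mathbb P_1$ Lagrange space and let $\Pi_h$ be the corresponding nodal interpolation. Piecewise linear interpolation is always denoted by $I_h$. The discrete Laplacian $\Delta_h:V_h\to V_h$ is given by $(\Delta_hv,z)=-(\nabla v,\nabla z)$ for $z\in V_h$.

*The interior penalty method* [8] uses the $\mathbb P_2$ space and

$$
\begin{aligned}
a_h(v,z)&=\sum_{T}\int_TD^2v:D^2z\,dx+\sum_{e\in\mathcal E_h^i}\int_e\Big(\{\!\{v_{nn}\}\!\}[\![z_n]\!]+\{\!\{z_{nn}\}\!\}[\![v_n]\!]+\frac\sigma{|e|}[\![v_n]\!][\![z_n]\!]\Big)ds,\\
\|v\|_h^2&=\sum_T|v|_{H^2(T)}^2+\sum_{e\in\mathcal E_h^i}|e|^{-1}\|[\![v_n]\!]\|_{L_2(e)}^2 .
\end{aligned}\tag{2.1}
$$

Here the normal $n_e$ of $e$ points from $T_-$ to $T_+$, $[\![v_n]\!]=n_e\cdot(\nabla v_+-\nabla v_-)$, and $\{\!\{v_{nn}\}\!\}$ is the mean of the two second normal derivatives. The penalty parameter $\sigma$ is fixed and large enough for $a_h(v,v)$ to be equivalent to $\|v\|_h^2$.

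*The $\mathbb P_1$ method* uses the $\mathbb P_1$ space, $a_h(v,z)=(\Delta_hv,\Delta_hz)$ and $\|v\|_h=\|\Delta_hv\|$. It is the traditional discretization of (1.1) with the control eliminated (cf. [4, 5]).

In both cases put $\mathcal A_h=\beta a_h+\gamma(\cdot,\cdot)$ and $K_h=\{v\in V_h:v\le\psi\text{ on }\mathcal V_h\}$. The discrete state $\bar y_h\in K_h$ and the discrete control $\bar u_h$ are defined by

$$\mathcal A_h(\bar y_h,v-\bar y_h)\ge(f,v-\bar y_h)\quad\forall\,v\in K_h,\qquad\bar u_h=-\Delta_h\bar y_h. \tag{2.2}$$

Integration by parts and standard interpolation, trace and inverse estimates give

$$\|\Delta_hv\|\lesssim\|v\|_h\quad\forall\,v\in V_h,\qquad\|\Pi_hy\|_h\lesssim\|y\|_{H^2(\Omega)}\quad\forall\,y\in V. \tag{2.3}$$

There is also a linear operator $E_h:V_h\to V$ such that

$$E_hv=v\ \text{ on }\mathcal V_h,\qquad h^{-2}\|v-E_hv\|+\|E_hv\|_{H^2(\Omega)}\lesssim\|v\|_h. \tag{2.4}$$

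For the interior penalty method this is [8, (3.6), (3.10), (3.11)]. For the $\mathbb P_1$ method, let $\tilde v\in V$ solve $\Delta\tilde v=\Delta_hv$. Then $v$ is the Ritz projection of $\tilde v$, so

$$\|v-\tilde v\|+\|v-\Pi_h\tilde v\|\lesssim h^2\|v\|_h. \tag{2.5}$$

We can therefore take $E_hv=\tilde v+\sum_{p\in\mathcal V_h}(v-\tilde v)(p)\,\chi((\cdot-p)/h)$, where $\chi\in C_c^\infty(B(0,1/2))$ and $\chi(0)=1$.

### 2.2. Supercloseness

Let $V^4=\{z\in H^4(\Omega):z=\Delta z=0\text{ on }\partial\Omega\}$ and $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<6h\}$. We define a seminorm on $V$ by

$$N_h(y)=\inf_{z\in V^4}\Big(\|y-z\|_{H^2(\Omega)}+h^2\|z\|_{H^4(\Omega)}+h|z|_{H^3(\Omega_h)}\Big)\le\|y\|_{H^2(\Omega)} .$$

The following lemma is proved in Appendix A.

**LEMMA 2.1.** *For both methods, and for all $y\in V$ and $v\in V_h$,*

$$|\mathcal A_h(\Pi_hy,v)-\mathcal A(y,E_hv)|\lesssim N_h(y)\|v\|_h,\qquad\|\Delta y-\Delta_h\Pi_hy\|\lesssim N_h(y).$$

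The size of $N_h(\bar y)$ is controlled by

$$\Theta_h=h\Big(\sum_{T\in\mathcal T_h}\mu(T)^2\Big)^{1/2}.$$

**LEMMA 2.2.** *We have $N_h(\bar y)\lesssim h^{3/2}+\Theta_h$.*

*Proof.* Let $\chi_h$ be a standard radial mollifier supported in $B(0,h)$. Let $z\in V$ solve $\mathcal A(z,v)=(f-\mu*\chi_h,v)$ for all $v\in V$. Expansion in a sine series shows that $z\in V^4$ and

$$\|z\|_{H^4(\Omega)}\lesssim1+\|\mu*\chi_h\|\lesssim1+h^{-2}\Theta_h.$$

Mollification preserves affine functions, so $|(v-v*\chi_h)(x)|\lesssim h|v|_{H^2(B(x,h))}$ for $x\in\mathcal C$. Hence (1.3) and the Cauchy–Schwarz inequality give $\|\bar y-z\|_{H^2(\Omega)}\lesssim\Theta_h$.

Extend $z$ and $f$ by odd reflections. Then $\beta\Delta^2z=f-\gamma z$ in a fixed neighborhood of $\partial\Omega$. By interior regularity, $z$ is bounded in $H^4$ on a smaller neighborhood, uniformly in $h$. The trace theorem then yields $|z|_{H^3(\Omega_h)}\lesssim h^{1/2}$. $\square$

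## 3. The Intermediate Problem and Its Energy Gap

As in [7, 8], let $\bar y_h^*$ minimize the functional in (1.2) over $K_h^*=\{v\in V:v\le\psi\text{ on }\mathcal V_h\}$. We write $\phi_h^*=\bar y_h^*-\bar y$. Assumptions (A1)–(A3) are not used in this section.

### 3.1. Relation Between $\bar y_h$ and $\bar y_h^*$

**LEMMA 3.1.** *For both methods,*

$$\|\Pi_h\bar y_h^*-\bar y_h\|_h+\|\bar u-\bar u_h-\Delta\phi_h^*\|\lesssim h^{3/2}+\Theta_h+N_h(\phi_h^*).$$

*Proof.* Let $v=\Pi_h\bar y_h^*-\bar y_h$. Since $\Pi_h\bar y_h^*\in K_h$, we have $\mathcal A_h(\bar y_h,v)\ge(f,v)$. Since $\bar y_h^*-E_hv\in K_h^*$, we have $\mathcal A(\bar y_h^*,E_hv)\le(f,E_hv)$. By Lemma 2.1 and (2.4),

$$\mathcal A_h(v,v)\le\mathcal A_h(\Pi_h\bar y_h^*,v)-\mathcal A(\bar y_h^*,E_hv)+(f,E_hv-v)\lesssim\big(N_h(\bar y_h^*)+h^2\big)\|v\|_h .$$

Moreover,

$$\bar u-\bar u_h-\Delta\phi_h^*=(\Delta_h\Pi_h\bar y_h^*-\Delta\bar y_h^*)-\Delta_hv.$$

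The result follows from (2.3), Lemmas 2.1 and 2.2, and $N_h(\bar y_h^*)\le N_h(\bar y)+N_h(\phi_h^*)$. $\square$

### 3.2. The Energy Gap

By (1.3), replacing $\bar y$ by $\bar y+\phi$ lowers the functional in (1.2) by

$$P(\phi)=\int\phi\,d\mu-\frac12\|\phi\|_{\mathcal A}^2 .$$

For $\lambda>0$ define

$$G_h(\lambda)=\max\{P(\phi):\phi\in V,\ \phi\le\lambda w\text{ on }\mathcal V_h\}.$$

The maximizer for $\lambda=1$ is $\phi_h^*$. The parameter $\lambda$ will allow us to recover the error from the gap.

**LEMMA 3.2.** (i) *For every measure $\nu\ge0$ on $\mathcal V_h$,*

$$G_h(\lambda)\le\frac12\|\mu-\nu\|_*^2+\lambda\int w\,d\nu.$$

(ii) *If $\phi\in V$ and $\phi\le w$ on $\mathcal V_h$, then $\frac12\|\phi_h^*-\phi\|_{\mathcal A}^2\le G_h(1)-P(\phi)$.*

(iii) *If $h^{-7/3}G_h(\lambda)\to\lambda^{2/3}G<\infty$ for every $\lambda>0$, then $h^{-7/3}\|\phi_h^*\|_{\mathcal A}^2\to\frac23G$.*

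*Proof.* For (i), write $\int\phi\,d\mu=\int\phi\,d(\mu-\nu)+\int\phi\,d\nu$ and use Young's inequality. Part (ii) follows by expanding the quadratic functional $P$ at its maximizer over a convex set.

For (iii), the function $\lambda\phi_h^*$ is admissible for $G_h(\lambda)$, so

$$G_h(\lambda)\ge\lambda G_h(1)+\tfrac12\lambda(1-\lambda)\|\phi_h^*\|_{\mathcal A}^2 .$$

The numbers $h^{-7/3}\|\phi_h^*\|_{\mathcal A}^2$ are bounded by (ii) with $\phi=0$. Any limit point $Q$ satisfies $(\lambda^{2/3}-\lambda)G\ge\frac12\lambda(1-\lambda)Q$. Dividing by $1-\lambda$ and letting $\lambda\to1$ from both sides, we find $Q=\frac23G$. $\square$

Lemma 3.1 and Lemma 3.2(ii) with $\phi=0$ imply

$$\|\bar u-\bar u_h\|+\|\Pi_h\bar y-\bar y_h\|_h\lesssim h^{3/2}+\Theta_h+G_h(1)^{1/2}. \tag{3.1}$$

By Lemma 3.2(i), upper bounds are obtained by moving $\mu$ to the vertices. The simplest way to move a measure $0\le\mu'\le\mu$ is to define $I_h^*\mu'$ by $\int v\,d(I_h^*\mu')=\int I_hv\,d\mu'$. Since $\|v-I_hv\|_{L_\infty(T)}\lesssim h|v|_{H^2(T)}$, we have

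$$\|\mu'-I_h^*\mu'\|_*\lesssim\Theta_h. \tag{3.2}$$

## 4. Preliminary Estimates

In this section we assume (A1)–(A3). The density $\rho$ contributes $O(h^4)$ to $\Theta_h^2$. The $j$th piece of $\Lambda$ of length $h$, counted from the nearest endpoint, has mass $O((h/j)^{1/2})$, and such a piece of a closed curve has mass $O(h)$. Hence

$$\Theta_h^2\lesssim h^3|\ln h|. \tag{4.1}$$

### 4.1. Vertices Near the Curves

We begin with a planar case of the transference principle in the geometry of numbers [14].

**LEMMA 4.1.** *Let $t,n$ be orthonormal, and let $r,\delta>0$ satisfy $r|k\cdot t|+\delta|k\cdot n|\ge h$ for all $k\in\mathbb Z^2\setminus\{0\}$. Then every $x\in\mathbb R^2$ is a convex combination of points $p\in h\mathbb Z^2$ with $|(p-x)\cdot t|\le4r$ and $|(p-x)\cdot n|\le4\delta$.*

*Proof.* Consider the image of $h\mathbb Z^2$ under $p\mapsto(p\cdot t/r,\,p\cdot n/\delta)$. Its dual lattice consists of the vectors $h^{-1}(r\,k\cdot t,\,\delta\,k\cdot n)$, and the nonzero ones have length at least $1/\sqrt2$.

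The image has a reduced basis $v_1,v_2$ with $|v_1|\le|v_2|$ and an angle between $\pi/3$ and $2\pi/3$. The dual basis vector orthogonal to $v_1$ has length at most $2/(\sqrt3|v_2|)$. Thus $|v_2|<2$, and the fundamental parallelograms have diameter less than 4. $\square$

For $x\in\Lambda\setminus Z$ and $k\in\mathbb Z^2\setminus\{0\}$ we define

$$\delta_k(x)^2=\min\Big\{\frac{\bar m(x)h^3}{|k\cdot t(x)|^3},\ \frac{h^2}{|k|^2}\Big\},\qquad\delta(x)=\sup_k\delta_k(x). \tag{4.2}$$

The supremum is unchanged if $k$ is restricted to primitive vectors, that is, to vectors with coprime entries.

**LEMMA 4.2.** *Let $\mu'=m'\,ds+\rho\,dx$ with $0\le m'\le m$. There is a measure $\nu'\ge0$ on $\mathcal V_h$ such that*

$$\|\mu'-\nu'\|_*^2+\int w\,d\nu'\lesssim h^{12/5}+\int_\Lambda m'\delta^2\,ds,$$

*with a constant independent of $m'$.*

*Proof.* Let $\Lambda_h=\{x\in\Lambda:\operatorname{dist}(x,Z)\ge100h^{4/5}\}$. We move $\mu''=\mu'-m'\,ds|_{\Lambda_h}$ by $I_h^*$. We have $I_hw\lesssim h^2$ on $\mathcal C$, and $I_hw=0$ at the points of $O$ farther than $2h$ from $\Lambda$. The rest of $\rho\,dx$ has mass $O(h^{1/2})$, and $\Lambda\setminus\Lambda_h$ has mass $O(h^{2/5})$. By (3.2) and (4.1), the contribution of $\mu''$ is $O(h^{12/5})$.

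For $x\in\Lambda_h$ put $r=(\delta^2/\bar m)^{1/3}$. Since $\delta\le h$ and $\bar m\delta\le1$, we have

$$\delta\le r\le h^{2/3},\qquad r^4\le\delta^2,\qquad r\le\operatorname{dist}(x,Z)/10.$$

By (4.2), each $k\ne0$ satisfies $r|k\cdot t|\ge h$ or $\delta|k|\ge h$. Because $r\ge\delta$, the hypothesis of Lemma 4.1 holds in both cases.

We obtain a probability measure $\nu_x$ with barycenter $x$, supported on the vertices in the rectangle of that lemma. It can be chosen measurably in $x$, since there are only finitely many sets of vertices. These vertices lie within $C(\delta+r^2)$ of $\Lambda$, where $w$ and $\nabla w$ vanish. Hence $\int w\,d\nu_x\lesssim\delta^2$. We take

$$\nu'=I_h^*\mu''+\int_{\Lambda_h}\nu_x\,m'(x)\,ds .$$

It remains to bound the dual norm. Let $v\in V$, and let $\mathcal M$ be the Hardy–Littlewood maximal function of $|D^2v|$ extended by zero. The functional $v\mapsto v(x)-\int v\,d\nu_x$ vanishes on affine functions, and $W^2_1$ embeds in $C^0$ in the plane. By scaling,

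$$\Big|v(x)-\int v\,d\nu_x\Big|\lesssim\int_{B(x,8r)}|D^2v|\lesssim r^2\mathcal M(x+\eta\,n(x))\qquad(0\le\eta\le r).$$

Averaging over $\eta$ bounds the left-hand side by

$$Cr^{3/2}\Big(\int_0^{\eta_0}\mathcal M(x+\eta\,n(x))^2\,d\eta\Big)^{1/2},$$

where $\eta_0$ is the width of a fixed tubular neighborhood of $\Lambda$. Now integrate against $m'\,ds$ and use the Cauchy–Schwarz inequality and the $L_2$ bound for $\mathcal M$. The result is at most $C(\int_{\Lambda_h}m'^2r^3\,ds)^{1/2}|v|_{H^2(\Omega)}$. Since $m'r^3\lesssim\delta^2$, the lemma follows. $\square$

By (A3), the following numbers are summable over $k\ne0$:

$$c_k=|k|^{-7/3}+\sum_{z\in Z}|k|^{-5/3}|k\cdot t(z)|^{-2/3}.$$

**LEMMA 4.3.** *We have $\int_\Lambda\bar m\,\delta_k^2\,ds\lesssim c_kh^{7/3}$ uniformly in $k$. Moreover $S<\infty$.*

*Proof.* Put $a=h/|k|$ and $\vartheta=|k\cdot t|/|k|$. Let $d=\min_Z\vartheta$, with $d=1$ if $Z=\emptyset$. Then

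$$\bar m\delta_k^2=\min\{\bar m^2a^3\vartheta^{-3},\ \bar ma^2\},\qquad |k|^{-7/3}d^{-2/3}\le c_k.$$

By (A1), and uniformly in $k$, the function $\vartheta$ is Lipschitz, it has a bounded number of zeros, and $\{\vartheta\le s\}$ has length $O(s)$.

For a small fixed $c>0$ we have $\vartheta\ge d/2$ where $\operatorname{dist}(x,Z)\le cd$. On this set we use $\bar m\delta_k^2\le\bar m^{4/3}a^{7/3}\vartheta^{-1}$, whose integral is $O(a^{7/3}d^{-2/3})$. On the rest of $\Lambda$ we have $\bar m\lesssim d^{-1/2}$, so the integral is at most a multiple of

$$\int_0^\infty\min\{d^{-1}a^3s^{-3},\ d^{-1/2}a^2\}\,ds\lesssim a^{7/3}d^{-2/3}.$$

The zeros of $\vartheta$ lie in the second set. Hence the $k$th term of (1.4) is $O(c_k)$. $\square$

Together with (3.1), Lemma 3.2(i) and $\delta^2\le\sum_k\delta_k^2$, these lemmas already give $\|\bar u-\bar u_h\|\lesssim h^{7/6}$. The lower bound and the constant require a finer local analysis.

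### 4.2. Resonant Points

We call $x_0\in\Lambda$ *resonant* if $n(x_0)=k/|k|$ for a primitive $k\in\mathbb Z^2$. By (A3), such a point is not an endpoint. In this subsection $x_0$ and $\lambda>0$ are fixed, and $m,b,\kappa$ denote the values at $x_0$. Constants may depend on all choices that are independent of $h$. Put

$$G_{x_0}=c_*\,\beta\,\frac{(m/\beta)^{4/3}b^{2/3}}{\kappa|k|^{7/3}},\qquad c_*=\frac{\Gamma(1/3)\zeta(7/3)}{8\pi^{7/3}}. \tag{4.3}$$

In the coordinates $x=x_0+\xi\,t(x_0)+\eta\,n(x_0)$, the curve is locally a graph $\eta=g(\xi)$ with $g(0)=g'(0)=0$ and $|g''(0)|=\kappa$. We introduce

$$X=\frac{\xi}{h^{1/3}},\quad Y=\frac{\eta-g(\xi)}{h^{2/3}},\quad\varphi(\xi)=\frac{k\cdot x_0+|k|g(\xi)}h,\quad\omega(X)=|k|g''(0)X,\quad B=\frac{\lambda b}{2|k|^2}.$$

The vertices lie on the rows $k\cdot x=lh$, $l\in\mathbb Z$, and their spacing on each row is $h|k|$. On row $l$, Taylor's formula in $\eta$ gives, uniformly for $|x-x_0|=O(h^{1/3})$,

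$$Y=\frac{h^{1/3}}{|k|}(l-\varphi(\xi)),\qquad\lambda w=h^2(B+o(1))(l-\varphi(\xi))^2. \tag{4.4}$$

For a function $\Psi(X,\theta,Y)$ with $\theta\in\mathbb T=\mathbb R/\mathbb Z$, we write $\Psi^h(x)=\Psi(X,\varphi(\xi),Y)$. Then $dx=h\,dX\,dY$ and

$$h^{2/3}\partial_\eta\Psi^h=(\Psi_Y)^h,\qquad h^{2/3}\partial_\xi\Psi^h=\big(h^{2/3}\varphi'\,\Psi_\theta+h^{1/3}\Psi_X-g'\,\Psi_Y\big)^h. \tag{4.5}$$

For bounded $X$, the functions $h^{2/3}\varphi'-\omega$ and $g'$ are $O(h^{1/3})$, together with their first three derivatives in $X$.

Let $I_L=\{1/L\le|X|\le L\}$ with $L>1$. For continuous $\Psi$ we have

$$\int_{I_L}\Psi(X,\varphi(h^{1/3}X))\,dX\longrightarrow\int_{I_L}\int_{\mathbb T}\Psi(X,\theta)\,d\theta\,dX. \tag{4.6}$$

For $\Psi=c(X)e^{2\pi ij\theta}$ with smooth $c$, this follows from integration by parts, since $d\varphi/dX=h^{-1/3}(\omega+o(1))$. The general case follows by uniform approximation.

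The limit problem involves two functionals. Write $\langle\theta\rangle=\operatorname{dist}(\theta,\mathbb Z)$. We call $\Phi\in C_c^\infty(\mathbb T\times\mathbb R)$ *admissible* if it is even in $Y$ and $\Phi(\theta,0)\le B\langle\theta\rangle^2$. For $\omega\neq0$, an admissible $\Phi$, and a probability measure $\varpi$ on $\mathbb T$ with Fourier coefficients $\hat\varpi_j$, put

$$
\begin{aligned}
P_\omega(\Phi)&=m\int_{\mathbb T}\Phi(\theta,0)\,d\theta-\frac\beta2\int_{\mathbb T\times\mathbb R}(\omega^2\Phi_{\theta\theta}+\Phi_{YY})^2\,d\theta\,dY,\\
D_\omega(\varpi)&=mB\int\langle\theta\rangle^2d\varpi+\frac{m^2}{2\beta}\sum_{j\ne0}\frac{|\hat\varpi_j|^2}{4|2\pi j\omega|^3}.
\end{aligned}
$$

The next lemma is proved in Appendix B.

**LEMMA 4.4.** *Let $m,B>0$ and*

$$F(\omega)=\frac{m^2}{32\pi^3\beta|\omega|^3}\sum_{j\ge1}\frac{1-\exp(-16\pi j\beta B|\omega|^3/m)}{j^3}.$$

*Then $\sup_\Phi P_\omega(\Phi)\ge F(\omega)\ge\inf_\varpi D_\omega(\varpi)$. Here $\Phi$ ranges over the admissible functions, and $\varpi$ over the probability measures whose densities are strictly positive trigonometric polynomials.*

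Integration by parts gives $\int_{\mathbb R}|\omega|^{-3}(1-e^{-c|\omega|^3})\,d\omega=\Gamma(1/3)c^{2/3}$. Summing over $j$, we find

$$\int_{\mathbb R}F(\omega(X))\,dX=c_*\frac{m^{4/3}(2B)^{2/3}}{\beta^{1/3}\kappa|k|}=\lambda^{2/3}G_{x_0}. \tag{4.7}$$

The quantities $F(\omega)$, $P_\omega(\Phi)$ and $D_\omega(\varpi)$ are continuous in $\omega\ne0$. Hence $I_L$ can be divided into finitely many intervals, on each of which a single $\Phi_i$ and a single density $\varpi_i$ realize the bounds of Lemma 4.4 to any prescribed accuracy. Below, $\chi_i$ denotes a smooth function with values in $[0,1]$ and compact support inside the $i$th interval, chosen close in $L_1$ to the indicator of that interval.

**LEMMA 4.5.** *Let $mb>0$ and $\epsilon>0$. For small $h$ there is a $C^4$ function $\phi_h$, supported within $O(h^{1/3})$ of $x_0$, such that $\phi_h\le\lambda w$ on $\mathcal V_h$ and*

$$P(\phi_h)\ge(\lambda^{2/3}G_{x_0}-\epsilon)h^{7/3},\qquad\|\phi_h\|_{L_\infty(\Omega)}+h^2\|\phi_h\|_{H^4(\Omega)}=O(h^{11/6}).$$

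*Proof.* Apply Lemma 4.4 and (4.7) with some $B'<B$ close to $B$, and take $L$ large. We obtain $\Phi=\sum_i\chi_i(X)\Phi_i(\theta,Y)$ such that

$$\Phi(X,\theta,0)\le B'\langle\theta\rangle^2,\qquad\int_{I_L}P_{\omega(X)}(\Phi(X,\cdot,\cdot))\,dX>\lambda^{2/3}G_{x_0}-\epsilon. \tag{4.8}$$

Put $\phi_h=h^2\Phi^h$. Since $\Phi$ is even in $Y$, we have $\Phi\le B'\langle\theta\rangle^2+CY^2$. At a vertex of row $l$ in the support of $\phi_h$, (4.4) therefore gives

$$\phi_h\le h^2(B'+Ch^{2/3})(l-\varphi)^2\le\lambda w .$$

The support has area $O(h)$, so (4.5) yields $\|\phi_h\|_{H^j(\Omega)}=O(h^{5/2-2j/3})$ for $0\le j\le4$. This proves the norm bound. It also shows that the terms of $P(\phi_h)$ containing $\rho$ and $\gamma$ are $O(h^{5/2})$. Finally,

$$\Delta\phi_h=h^{2/3}(\omega^2\Phi_{\theta\theta}+\Phi_{YY})^h+O(h),$$

and $ds=h^{1/3}(1+o(1))\,dX$ on the curve. By (4.6), $h^{-7/3}P(\phi_h)$ converges to the integral in (4.8). $\square$

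For the upper bound, let $\Lambda_{x_0,L}$ be the part of the graph where $X\in I_L$. Let $m_h$ be the minimum of the line density of $\mu$ on $\Lambda_{x_0,L}$, and let $\mu_{x_0}$ be the measure $m_h\,d\xi$ on this set. Then $m_h\to m$ and $\mu_{x_0}\le\mu$. The line density of $\mu-\mu_{x_0}$ tends to zero uniformly on $\Lambda_{x_0,L}$.

**LEMMA 4.6.** *Let $L>1$ and $\epsilon>0$. For small $h$ there are a measure $\nu_{x_0}\ge0$ on $\mathcal V_h$ and a function $W_{x_0}\in L_2(\Omega)$, supported within $O(h^{1/3})$ of $x_0$, such that*

$$\Big|\int v\,d(\nu_{x_0}-\mu_{x_0})-(W_{x_0},\Delta v)\Big|\lesssim h^{5/4}\|v\|_{H^2(\Omega)}\qquad\forall\,v\in V, \tag{4.9}$$

$$\frac1{2\beta}\|W_{x_0}\|^2+\lambda\int w\,d\nu_{x_0}\le(\lambda^{2/3}G_{x_0}+\epsilon)h^{7/3}. \tag{4.10}$$

*Proof.* We first redistribute $\mu_{x_0}$ along the curve. By Lemma 4.4 and (4.7), there is a strictly positive density

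$$\varpi(X,\theta)=1+\sum_i\chi_i(X)(\varpi_i(\theta)-1)=1+\sum_{0<|j|\le J}\hat\varpi_j(X)e^{2\pi ij\theta}$$

such that

$$\int_{I_L}D_{\omega(X)}(\varpi(X,\cdot))\,dX<\lambda^{2/3}G_{x_0}+\epsilon. \tag{4.11}$$

If $mb=0$ we simply take $\varpi=1$.

Put $\omega_j=2\pi j\omega(X)$ and $e_j=\hat\varpi_j(X)\exp(2\pi ij\theta-|\omega_jY|)$. Define the real functions

$$U=-\sum_j\frac{e_j|_{Y=0}}{\omega_j^2},\quad A=\frac{\operatorname{sgn}Y}2\sum_j\frac{e_j}{\omega_j^2},\quad\tilde A=\frac i2\sum_j\frac{e_j}{\omega_j|\omega_j|},\quad W=-\frac12\sum_j\frac{e_j}{|\omega_j|}.$$

They satisfy $\omega^2U_{\theta\theta}=\varpi-1$ and, for $Y\ne0$,

$$A_Y=\omega\tilde A_\theta=W,\qquad\omega A_\theta+\tilde A_Y=0. \tag{4.12}$$

Across $Y=0$ the function $\tilde A$ is continuous, and $A$ jumps by $-U$.

Let $q(\xi)=h^{4/3}U^h$. By (4.5), $1+q''=\varpi^h+O(h^{1/3})$. Hence $\mu_1=m_h(1+q'')\,d\xi$ is a nonnegative measure on $\Lambda_{x_0,L}$. For smooth $v$, integration by parts gives

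$$\int q''\,v(\xi,g(\xi))\,d\xi=\int q\,\frac d{d\xi}\big[v_\xi(\xi,g(\xi))\big]\,d\xi-\int q'g'\,v_\eta(\xi,g(\xi))\,d\xi. \tag{4.13}$$

Here $q'g'=O(h)$ on a set of length $O(h^{1/3})$. The trace of $\nabla v$ is bounded in $L_4(\Lambda)$ by $C\|v\|_{H^2(\Omega)}$, so the last integral is $O(h^{5/4})\|v\|_{H^2(\Omega)}$.

Let $\chi=\chi_0(h^{1/3}Y)$, where $\chi_0\in C_c^\infty(\mathbb R)$ equals 1 near 0. Put $a=h^{4/3}\chi A^h$ and $\tilde a=h^{4/3}\chi\tilde A^h$. The divergence theorem on the two sides of the graph gives

$$\int(a_\eta v_{\xi\xi}-a_\xi v_{\xi\eta})\,dx=\int q\,\frac d{d\xi}\big[v_\xi(\xi,g(\xi))\big]\,d\xi,\qquad\int(\tilde a_\xi v_{\eta\eta}-\tilde a_\eta v_{\xi\eta})\,dx=0,$$

where the derivatives of $a$ and $\tilde a$ are taken piecewise. By (4.5) and (4.12), the three functions

$$a_\eta-h^{2/3}\chi W^h,\qquad\tilde a_\xi-h^{2/3}\chi W^h,\qquad a_\xi+\tilde a_\eta$$

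are $O(he^{-c|Y|})$ for some $c>0$ and vanish unless $X\in I_L$. Their $L_2$ norms are therefore $O(h^{3/2})$.

Set $W_{x_0}=m_hh^{2/3}\chi W^h$. Adding the two identities and using (4.13), we obtain (4.9) with $\mu_1$ in place of $\nu_{x_0}$. By density this holds for all $v\in V$. By (4.6) and Parseval's identity,

$$h^{-7/3}\|W_{x_0}\|^2\longrightarrow m^2\int_{I_L}\sum_{j\ne0}\frac{|\hat\varpi_j|^2}{4|\omega_j|^3}\,dX. \tag{4.14}$$

Next we move $\mu_1$ to the vertices. For each point $(\xi,g(\xi))$, let $l$ be an integer nearest to $\varphi(\xi)$, and send the point to a nearest vertex of row $l$. Let $\nu_{x_0}$ be the image of $\mu_1$. A mass $O(h^{1/3})$ is moved by a distance $O(h)$. Since $H^2(\Omega)\subset C^{0,11/12}(\bar\Omega)$, we get $\|\nu_{x_0}-\mu_1\|_*\lesssim h^{5/4}$. This proves (4.9).

The move changes $\varphi$ by $O(h^{1/3})$. By (4.4), the value of $\lambda w$ at the image point is $h^2(B\langle\varphi(\xi)\rangle^2+o(1))$. Thus (4.6) gives

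$$h^{-7/3}\lambda\int w\,d\nu_{x_0}\longrightarrow mB\int_{I_L}\int_{\mathbb T}\langle\theta\rangle^2\varpi(X,\theta)\,d\theta\,dX .$$

Together with (4.11) and (4.14), this proves (4.10). $\square$

## 5. Convergence Analysis

### 5.1. The Order 7/6

Let $G$ be the sum of $G_{x_0}$ over all resonant points. Every nonzero lattice vector is a positive integer multiple of a unique primitive one, so the factor $\zeta(7/3)$ in (4.3) completes the series (1.4):

$$G=\frac{\Gamma(1/3)}{8\pi^{7/3}}\,\beta S. \tag{5.1}$$

We will show that

$$\lim_{h\to0}h^{-7/3}G_h(\lambda)=\lambda^{2/3}G\qquad\forall\,\lambda>0, \tag{5.2}$$

$$N_h(\phi_h^*)+\|\phi_h^*\|_{L_\infty(\Omega)}=o(h^{7/6}). \tag{5.3}$$

We first deduce the main result from these two relations.

**THEOREM 5.1.** *Assume (A1)–(A3). Let $\bar u_h$ be computed on the uniform mesh $\mathcal T_h$ of the unit square by either method of Sect. 2, or let $\bar u_h=-\Delta\bar y_h^*$. Then the series $S$ in (1.4) converges and*

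$$\lim_{h\to0}h^{-7/3}\|\bar u-\bar u_h\|_{L_2(\Omega)}^2=\frac{\Gamma(1/3)}{12\,\pi^{7/3}}\,S .$$

*The limit is positive if and only if $mb$ does not vanish identically on $\Lambda\setminus Z$.*

*Proof.* The series converges by Lemma 4.3. By (5.2) and Lemma 3.2(iii), $h^{-7/3}\|\phi_h^*\|_{\mathcal A}^2\to\frac23G$. The term $\gamma\|\phi_h^*\|^2$ is $o(h^{7/3})$ by (5.3), so

$$h^{-7/3}\|\Delta\phi_h^*\|^2\longrightarrow\frac{2G}{3\beta}=\frac{\Gamma(1/3)}{12\pi^{7/3}}S .$$

This is the assertion for $-\Delta\bar y_h^*$. For the two methods, Lemma 3.1, (4.1) and (5.3) give $\|\bar u-\bar u_h-\Delta\phi_h^*\|=o(h^{7/6})$.

The last assertion holds because $mb$ is continuous on $\Lambda\setminus Z$ and, since $\kappa>0$, the resonant points are dense in $\Lambda$. $\square$

**LEMMA 5.1.** *Under (A1)–(A3), the relations (5.2) and (5.3) hold.*

*Proof.* Take finitely many resonant points with $mb>0$, and let $\phi_h$ be the sum of the corresponding functions from Lemma 4.5. Their supports are disjoint for small $h$, so $\phi_h\le\lambda w$ on $\mathcal V_h$ and $P$ is additive. For any $\epsilon>0$ we can therefore arrange that

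$$G_h(\lambda)\ge P(\phi_h)\ge(\lambda^{2/3}G-\epsilon)h^{7/3}. \tag{5.4}$$

For the upper bound, fix $K,L>1$. Let $\mathcal R$ be the finite set of resonant points with $|k|\le K$, and put

$$\mu'=\mu-\sum_{x_0\in\mathcal R}\mu_{x_0}=m'\,ds+\rho\,dx.$$

We claim that

$$\limsup_{h\to0}h^{-7/3}\int_\Lambda m'\delta^2\,ds\le C\sum_{|k|>K}c_k+\frac{C_K}L=:\varepsilon(K,L), \tag{5.5}$$

where $C$ is independent of $K$ and $L$, and $C_K$ is independent of $L$.

To see this, bound $\delta^2$ by the sum of $\delta_k^2$ over primitive $k$. Lemma 4.3 takes care of $|k|>K$. If $|k|\le K$, all zeros of $k\cdot t$ belong to $\mathcal R$. Outside small fixed neighborhoods of these zeros,

$$m'\delta_k^2\le C_K\min\{\bar m^2h^3,\ \bar mh^2\}\le C_K\bar m^{3/2}h^{5/2},$$

and $\bar m^{3/2}$ is integrable. In the neighborhood of a zero $x_0$, the density $m'$ is bounded and $\delta_k^2\le C_Kh^2\min\{|X|^{-3},1\}$. The part where $X\in I_L$ contributes $o(h^{7/3})$, because $m'=o(1)$ there. The remaining part contributes at most $C_Kh^{7/3}/L$. This proves (5.5).

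Let $\nu=\nu'+\sum_{\mathcal R}\nu_{x_0}$, with $\nu'$ from Lemma 4.2 and $\nu_{x_0}$ from Lemma 4.6. The functions $W_{x_0}$ have disjoint supports, so (4.9) gives

$$\|\mu-\nu\|_*\le\Big(\frac1\beta\sum_{\mathcal R}\|W_{x_0}\|^2\Big)^{1/2}+\|\mu'-\nu'\|_*+O(h^{5/4}).$$

The tolerance in (4.10) is arbitrary. Hence Lemmas 3.2(i) and 4.2, together with (5.5), yield for every $\epsilon\in(0,1)$

$$\limsup_{h\to0}h^{-7/3}G_h(\lambda)\le(1+\epsilon)\lambda^{2/3}G+C(\lambda+\epsilon^{-1})\,\varepsilon(K,L).$$

Let $L\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. In view of (5.4), we obtain (5.2).

Finally, take $\lambda=1$ in (5.4). By (5.2) and Lemma 3.2(ii),

$$\limsup_{h\to0}h^{-7/3}\|\phi_h^*-\phi_h\|_{\mathcal A}^2\le2\epsilon.$$

Since $\phi_h$ vanishes near $\partial\Omega$, Lemma 4.5 gives $N_h(\phi_h)+\|\phi_h\|_{L_\infty(\Omega)}=O(h^{11/6})$. As $\epsilon$ is arbitrary, (5.3) follows. $\square$

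**COROLLARY 5.1.** *Under (A1)–(A3), both methods satisfy $\|\bar y-\bar y_h\|_{L_\infty(\Omega)}=o(h^{7/6})$.*

*Proof.* Write

$$\bar y-\bar y_h=(\bar y-\Pi_h\bar y)-\Pi_h\phi_h^*+(\Pi_h\bar y_h^*-\bar y_h).$$

The first term is $O(h^{3/2})$ because $H^3(\Omega)\subset W_4^2(\Omega)$. For $v\in V_h$, (2.4) and an inverse estimate for $v-\Pi_hE_hv$ give $\|v\|_{L_\infty(\Omega)}\lesssim\|v\|_h$. The other two terms are thus $o(h^{7/6})$ by (4.1), (5.3) and Lemma 3.1. $\square$

### 5.2. The Order 3/2

A curve can stay away from the vertices over a long distance, but it must cross the edges. This suggests replacing $K_h$ in the interior penalty method by

$$K_h^e=\{v\in V_h:\ v\le\Pi_h\psi\text{ on every edge of }\mathcal T_h\}.$$

**REMARK 5.1.** Let $q_0$, $q_{1/2}$ and $q_1$ be the values of $\psi-v$ at the three nodes of an edge. The condition on that edge is equivalent to $q_0,q_1\ge0$ and $4q_{1/2}\ge(\sqrt{q_0}-\sqrt{q_1})^2$. It is one second order cone constraint, and no unknowns are added.

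Assumptions (A1)–(A3) are not needed in the next theorem.

**THEOREM 5.2.** *Suppose that $\bar y$ and $\psi$ are of class $C^{2,\alpha}$ near $\mathcal C$, where $0<\alpha\le1$. On the uniform meshes $\mathcal T_h$, the estimate*

$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\Pi_h\bar y-\bar y_h\|_h\le Ch^{1+\alpha/2}$$

*holds for small $h$ in each of the following cases.*

(i) *Either method of Sect. 2 is used and $D^2w=0$ on $\operatorname{supp}\mu$. The latter is true if $\mathcal C$ is the closure of its interior.*

(ii) *The interior penalty method is used with $K_h^e$ in place of $K_h$.*

*Proof.* Let $x\in\mathcal C$. Let $\chi_x\ge0$ be a scaled bump function that equals 1 on $B(x,2h)$ and is supported in $B(x,3h)$. By (1.3),

$$\mu(B(x,2h))\le(f-\gamma\bar y,\chi_x)-\beta(\Delta\bar y-\Delta\bar y(x),\Delta\chi_x)\lesssim h^\alpha .$$

Hence $\Theta_h^2\lesssim h^{2+\alpha}$.

In case (i) we have $I_hw\lesssim h^{2+\alpha}$ on $\operatorname{supp}\mu$. Lemma 3.2(i) with $\nu=I_h^*\mu$ and (3.2) give $G_h(1)\lesssim h^{2+\alpha}$. The estimate follows from (3.1).

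In case (ii), let $\chi\in C_c^\infty(\Omega)$ equal 1 near $\mathcal C$, and put $z_h=\Pi_h(\bar y-C_0h^{2+\alpha}\chi)$. In a fixed neighborhood of $\mathcal C$ we have $|w-\Pi_hw|\lesssim h^{2+\alpha}$. Outside it, $w$ has a positive lower bound and $\Pi_hw\to w$ uniformly. Thus $z_h\in K_h^e$ if $C_0$ is large and $h$ is small.

Let $v=z_h-\bar y_h$. The discrete variational inequality, (1.3), (2.3), (2.4) and Lemmas 2.1 and 2.2 give

$$\mathcal A_h(v,v)\le\mathcal A_h(z_h,v)-(f,v)\le Ch^{1+\alpha/2}\|v\|_h-\int E_hv\,d\mu. \tag{5.6}$$

Let $x\in T\cap\operatorname{supp}\mu$. By the first paragraph $\mu$ has no atoms, so $x$ is not isolated in $\mathcal C$. Since $\nabla w=0$ on $\mathcal C$, the matrix $D^2w(x)$ has a null direction. The chord of $T$ through $x$ in this direction has endpoints $x_\pm\in\partial T$, and $w(x_\pm)\lesssim h^{2+\alpha}$. The edge constraints imply

$$-v(x_\pm)\le\Pi_hw(x_\pm)+C_0h^{2+\alpha}\le Ch^{2+\alpha}.$$

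The functions $v$ and $E_hv$ have the same linear interpolant on $T$, and $x$ lies between $x_-$ and $x_+$. Therefore

$$-E_hv(x)\le Ch^{2+\alpha}+Ch\big(|v|_{H^2(T)}+|E_hv|_{H^2(T)}\big).$$

It follows that $-\int E_hv\,d\mu\le C(h^{2+\alpha}+\Theta_h\|v\|_h)$, and (5.6) gives $\|v\|_h\lesssim h^{1+\alpha/2}$. The theorem now follows from (2.3) and Lemmas 2.1 and 2.2. $\square$

## 6. Examples

*Example 1 (a circle).* The order $7/6$ occurs for a constant bound and a $C^\infty$ desired state. Let $\psi=1$, $\gamma=1$, $m,b>0$ and $0<R<1/2$, and let $r$ be the distance to the center of $\Omega$. Let $w_1(r)$ be the radial solution of $\beta\Delta^2w_1+w_1=0$ near $r=R$ with

$$w_1(R)=w_1'(R)=w_1''(R)=0,\qquad w_1'''(R)=m/\beta.$$

Near $r=R$ put $w=\frac b2(r-R)^2+w_1\mathbf 1_{\{r>R\}}$. Extend $w$ so that it is smooth and positive for $r\ne R$ and equals 1 near the center and near $\partial\Omega$.

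Then $\bar y=1-w$ satisfies (1.3) with $\mu=m\,ds$ on the circle $r=R$ and with some $f=y_d\in C^\infty(\bar\Omega)$. By convexity, $\bar y$ is the optimal state. Assumptions (A1)–(A3) hold with $Z=\emptyset$, and each normal direction occurs once. We have

$$\sum_{k\ne0}|k|^{-7/3}=4\zeta(7/6)L(7/6),\qquad L(s)=\sum_{j\ge0}(-1)^j(2j+1)^{-s}.$$

Theorem 5.1 therefore gives

$$\lim_{h\to0}h^{-7/3}\|\bar u-\bar u_h\|^2=\frac{\Gamma(1/3)\,\zeta(7/6)\,L(7/6)}{3\pi^{7/3}}\,R\,\Big(\frac m\beta\Big)^{4/3}b^{2/3}.$$

Since $\bar y\in C^{2,1}$, the edge constraints of Theorem 5.2(ii) reduce the error to $O(h^{3/2})$ on the same meshes.

*Example 2 (a straight segment).* Curvature is essential for the order $7/6$. Suppose that (A2) holds with a straight segment $\Lambda\subset\mathcal C$ whose slope is badly approximable, that is, $|k\cdot t|\ge c/|k|$ for all $k\ne0$ and some $c>0$. The proofs of (4.1) and Lemma 4.2 use neither $\kappa>0$ nor (A3). Here

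$$\delta_k^2\lesssim\min\{\bar mh^3|k|^3,\ h^2|k|^{-2}\}\le\bar m^{2/5}h^{12/5},$$

and $\bar m^{7/5}$ is integrable. Lemmas 3.2(i) and 4.2 and (3.1) give $\|\bar u-\bar u_h\|\lesssim h^{6/5}$.

## 7. Concluding Remarks

Theorem 5.2(i) establishes the order $3/2$ reported in [8] when the state and the bound are $C^{2,1}$ and the active set is the closure of its interior. Theorem 5.1 and Example 1 show that this order fails in general, even for smooth data. We have not determined the type of contact in the computations of [8]. Our proof also gives no rate for the limit (1.5), so it does not predict the mesh size at which the order $7/6$ becomes visible.

Lemma 3.2 does not use the lattice structure. On any mesh, it bounds the error caused by the vertex constraints through the approximation of $\mu$ by measures on the vertices. The exact orders for curves with inflection points, for unstructured meshes, and for contact surfaces in three dimensions are not settled here.

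## APPENDIX

### A. Proof of Lemma 2.1

We use two known devices from superconvergence theory: local point symmetry [24] and the regrouping of element terms by edges [2].

By (2.3) and (2.4), both estimates hold with $\|y\|_{H^2(\Omega)}$ in place of $N_h(y)$. By linearity, it suffices to prove them for $y=z\in V^4$ with $N_h(y)$ replaced by

$$[z]_h=h^2\|z\|_{H^4(\Omega)}+h|z|_{H^3(\Omega_h)}.$$

Put $d=z-\Pi_hz$. The infinite uniform triangulation is invariant under the point reflection in any vertex or edge midpoint $p$. If $z$ is a homogeneous cubic in $x-p$, then $d$ is odd about $p$.

*The discrete Laplacian.* Let $\varphi_p$ be the nodal basis function of an interior node $p$. It is even about $p$, so $(\nabla d,\nabla\varphi_p)=0$ for such cubics. The same is true for $z\in\mathbb P_2$. This is trivial for the $\mathbb P_2$ space, and for the $\mathbb P_1$ space it is the exactness of the five point formula. The Bramble–Hilbert lemma gives

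$$|(\nabla d,\nabla\varphi_p)|\lesssim h^3|z|_{H^4(\operatorname{supp}\varphi_p)},$$

and hence $|(\nabla d,\nabla v)|\lesssim h^2|z|_{H^4(\Omega)}\|v\|$ for $v\in V_h$.

Let $Q_h$ be the $L_2$ projection onto $V_h$. Then $(Q_h\Delta z-\Delta_h\Pi_hz,v)=-(\nabla d,\nabla v)$. Since $\Delta z\in V$, we conclude that

$$\|\Delta z-\Delta_h\Pi_hz\|\lesssim h^2\|z\|_{H^4(\Omega)}. \tag{A.1}$$

*The bilinear forms.* We have

$$\mathcal A_h(\Pi_hz,v)-\mathcal A(z,E_hv)=\beta\big[a_h(\Pi_hz,v)-(\Delta^2z,v)\big]-\gamma(d,v)+(\beta\Delta^2z+\gamma z,\,v-E_hv).$$

By (2.4), only the bracket requires an argument. For the $\mathbb P_1$ method it equals

$$(\Delta_h\Pi_hz-\Delta z,\Delta_hv)+(\Delta^2z,\tilde v-v),$$

which is bounded by (A.1) and (2.5).

For the interior penalty method, integration by parts gives $a_h(z,v)=(\Delta^2z,v)$, so the bracket equals $-a_h(d,v)$. This expression depends on $v$ only through the piecewise constant Hessian $M$ and the values $j_e$ of $[\![v_n]\!]$ at the midpoints $p_e$ of the interior edges. Indeed, on $e$,

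$$[\![v_n]\!](x)=j_e+n_e^T(M_+-M_-)(x-p_e).$$

Substituting this into (2.1) defines a form $\ell(d;M,j)$ for arbitrary piecewise constant symmetric $M$ and arbitrary numbers $j_e$. Away from the boundary, $\ell$ is unchanged when $d$, $M$ and $j$ are all reflected in an edge midpoint.

The second tangential derivative $q_e$ of $v$ along an edge $e$ is the same from both sides. Let $B_e$ be the symmetric matrix whose quadratic form is 1 on the unit tangent of $e$ and 0 on the other two edge directions. Let $M_e$ equal $B_e$ on the triangles containing $e$ and 0 elsewhere. Then $M=\sum_eq_eM_e$, and

$$a_h(d,v)=\sum_eq_e\,\ell(d;M_e,0)+\sum_{e\in\mathcal E_h^i}j_e\,\ell(d;0,\mathbf 1_e),\qquad\sum_eh^2q_e^2+\sum_{e\in\mathcal E_h^i}j_e^2\lesssim\|v\|_h^2 .$$

The functionals attached to $e$ involve $z$ only on $D_e=B(p_e,3h)\cap\Omega$, and they vanish for $z\in\mathbb P_2$. If $B(p_e,3h)\subset\Omega$, they vanish for $z\in\mathbb P_3$, because $M_e$ and $\mathbf 1_e$ are even about $p_e$. The trace theorem, the Bramble–Hilbert lemma and scaling give

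$$h^{-1}|\ell(d;M_e,0)|+|\ell(d;0,\mathbf 1_e)|\lesssim\begin{cases}h^2|z|_{H^4(D_e)}&\text{if }B(p_e,3h)\subset\Omega,\\ h|z|_{H^3(D_e)}&\text{otherwise,}\end{cases}$$

where the second term on the left is omitted for boundary edges. In the second case $D_e\subset\Omega_h$. The Cauchy–Schwarz inequality yields $|a_h(d,v)|\lesssim[z]_h\|v\|_h$. $\square$

### B. A Periodic Obstacle Problem

In this appendix we prove Lemma 4.4. Put

$$\tau=\frac m{32\pi^3\beta B|\omega|^3},\qquad M(\varpi)=\int\langle\theta\rangle^2d\varpi,\qquad Q(\varpi)=\sum_{j\ge1}\frac{|\hat\varpi_j|^2}{j^3},$$

so that $D_\omega=mB(M+\tau Q)$.

*The minimizer.* Let $R=\exp(-1/(4\pi^2\tau))$. Let $\varpi$ be the distribution of $\theta=\pi^{-1}\arcsin(R\sin\vartheta)$, where $\vartheta$ is uniform on $[0,2\pi]$. This is the equilibrium measure of a circular arc (cf. [23]). It is even, and

$$\sin\pi(\theta-\theta')\,\sin\pi(\theta+\theta')=\sin^2\pi\theta-\sin^2\pi\theta'.$$

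Consequently

$$\int\ln|2\sin\pi(\theta-\theta')|\,d\varpi(\theta')=\frac1{2\pi}\int_0^{2\pi}\ln|2(\sin\pi\theta-R\sin\vartheta)|\,d\vartheta .$$

The classical integral on the right equals $\ln R$ when $|\sin\pi\theta|\le R$, that is, on $\operatorname{supp}\varpi$. Elsewhere it equals $\ln\big(|\sin\pi\theta|+(\sin^2\pi\theta-R^2)^{1/2}\big)>\ln R$.

Define

$$H(\theta)=2\tau\sum_{j\ge1}\frac{\hat\varpi_j}{j^3}\cos2\pi j\theta.$$

Since $\sum_{j\ge1}j^{-1}\cos2\pi j\theta=-\ln|2\sin\pi\theta|$, we have $H''\ge8\pi^2\tau\ln R=-2$, with equality on $\operatorname{supp}\varpi$. Thus $\theta^2+H$ is even and convex on $[-\frac12,\frac12]$, and it is constant on the interval $\operatorname{supp}\varpi$. Integration against $\varpi$ identifies the constant:

$$\langle\theta\rangle^2+H\ge c:=M(\varpi)+2\tau Q(\varpi),\quad\text{with equality on }\operatorname{supp}\varpi. \tag{B.1}$$

The left-hand side is the first variation at $\varpi$ of the convex functional $M+\tau Q$. Hence $\varpi$ minimizes this functional among probability measures.

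*The minimum value.* We use the series

$$\arcsin^2x=\frac12\sum_{j\ge1}\frac{(2x)^{2j}}{j^2\binom{2j}{j}}$$

and the fact that $\sin^{2j}\vartheta$ has mean $4^{-j}\binom{2j}j$. They give

$$M(\varpi)=\frac1{2\pi^2}\sum_{j\ge1}\frac{e^{-js/(2\pi^2)}}{j^2},\qquad s=1/\tau .$$

The function $s\mapsto\min(sM+Q)$ is concave, and $M(\varpi)$ is a supergradient at $s$. Comparison with the uniform measure shows that this function lies between 0 and $s/12$. Integration from $s=0$ therefore gives

$$\min(sM+Q)=\sum_{j\ge1}\frac{1-e^{-js/(2\pi^2)}}{j^3}.$$

Multiplying by $mB\tau$, we find $D_\omega(\varpi)=F(\omega)$. The Fejér means of $\varpi$, mixed with a small multiple of the uniform measure, now show that $\inf D_\omega\le F(\omega)$.

*The admissible functions.* By (B.1), $\Phi_0=B(c-H)\le B\langle\theta\rangle^2$. The mean of $\Phi_0$ is $Bc$, and its other Fourier coefficients are $-B\tau\hat\varpi_j|j|^{-3}$.

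With $\omega_j=2\pi j\omega$, extend the $j$th mode, $j\neq0$, to $\mathbb T\times\mathbb R$ by the factor $(1+|\omega_jY|)e^{-|\omega_jY|}$. The operator $\partial_Y^2-\omega_j^2$ maps this factor to $-2\omega_j^2e^{-|\omega_jY|}$, whose square has integral $4|\omega_j|^3$. The contribution of these modes to the quadratic term of $P_\omega$ is thus

$$\frac\beta2\sum_{j\ne0}4|\omega_j|^3\,\frac{B^2\tau^2\hat\varpi_j^2}{|j|^6}=mB\tau Q(\varpi).$$

Extend the mean by $Bc\,\chi_0(\epsilon Y)$, where $\chi_0\in C_c^\infty(\mathbb R)$ is even and $\chi_0(0)=1$. This contributes $O(\epsilon^3)$. The resulting function $\Phi\in H^2(\mathbb T\times\mathbb R)$ is even in $Y$, has trace $\Phi_0$, and satisfies

$$P_\omega(\Phi)=mBc-mB\tau Q(\varpi)-O(\epsilon^3)=F(\omega)-O(\epsilon^3).$$

Finally, approximate $\Phi$ in $H^2$, and hence uniformly, by functions in $C_c^\infty(\mathbb T\times\mathbb R)$ that are even in $Y$. Subtracting a small multiple of $\chi_0(Y)$ makes them admissible. Therefore $\sup P_\omega\ge F(\omega)$. $\square$
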